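\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Redundancy of asymmetric numeral systems:\\ a short proof of the inverse square bound\\ for memoryless sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tabled asymmetric numeral systems (tANS) compress data with an automaton on the states $l,\dots,bl-1$. Consider an i.i.d.\ source whose probabilities $p_s$ are positive multiples of $1/l$, and the table built by Duda's precise initialization. Duda stated that for fixed probabilities the rate exceeds the entropy by $O(1/l^2)$, with an explicit constant. One step of his derivation is heuristic.

We give a short and complete proof, which bounds the loss by $\frac{1}{4l^2\ln 4}\sum_s 1/p_s$ bits per symbol. This is at most a quarter of the original leading term, and there is no remainder. The idea is to carry a threshold backward through the message instead of following the state forward. This gives the exact number of output digits, and nothing needs to be known about the distribution of the state. The bound stated for the binary variant uABS follows in the same way.
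\end{abstract}

\section{Introduction}

Appending a digit to a number written in base $b$ multiplies it by roughly $b$. Asymmetric numeral systems (ANS) \cite{duda} append a symbol $s$ of probability $p_s$ by multiplying the number by roughly $1/p_s$. In the stream version, low digits are sent to the output so that the number, called the state, stays in $I=\{l,\dots,bl-1\}$. Both operations involve rounding, and the price is an excess $\Delta H$ of the rate over the Shannon entropy.

The main quantitative result of \cite[Section 4.2]{duda} concerns an i.i.d.\ source with all $lp_s$ integers and a table built by the precise initialization algorithm:
\begin{equation}\label{original}
\Delta H\le\frac{1}{l^2\ln4}\sum_s\frac1{p_s}\left(\frac{p_s}{2\min_{s'}p_{s'}}+\frac12\right)^2+O(l^{-3}).
\end{equation}
Under the same assumptions we will prove
\begin{equation}\label{main}
\Delta H\le\frac{1}{4l^2\ln4}\sum_s\frac1{p_s}.
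\end{equation}
Each bracket in \eqref{original} is at least $1$, so \eqref{main} implies \eqref{original}.\\

Let us first see where the difficulty lies. The table splits each state $x$ into counts $x_s\approx xp_s$. The derivation in \cite{duda} charges $\lg(x/x_s)$ bits for symbol $s$ (here $\lg=\log_2$) and averages over $s$ with $x$ held fixed. The excess is then a Kullback--Leibler divergence, in which the errors of order $1/l$ cancel. However, this $x$ is the state \emph{after} the step. It determines the symbol just encoded, so that symbol cannot be averaged with $x$ held fixed. The charge also omits the rounding caused by removing digits. In a single step both effects can be of order $1/l$, which is larger than the claimed bound.

Later work took other routes. Yokoo and Dub\'e \cite{yd} studied asymptotic optimality as $l\to\infty$. Yamamoto and Iwata bounded the rates of several ANS variants \cite{yi1} and proved that the optimal tANS loses $O(1/l)$ \cite{yi2}. Kosolobov \cite{kos} proved that precise initialization loses $O(n/l)$ bits per symbol for $n$ symbols. His bound is for individual messages, and he showed its order to be tight for specially chosen messages with $n$ proportional to $l$. This does not conflict with \eqref{main}, which is an average and depends on $\sum_s1/p_s$. Steiner, De Vita and Bezati \cite{sdb} constructed tables with $|x_s-xp_s|\le1$. They bounded the divergence above and the rate of the coder with unbounded state, and evaluated the stream version experimentally. We know of no earlier complete proof of \eqref{original} for the stream coder.\\

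Our argument asks only whether the state is below a threshold $z$. The new state is below $z$ exactly when the old one, with its low digits removed, is below $z_s$. So a threshold can be moved backward through the message with no rounding at all. Its value at each position depends only on \emph{later} symbols, and the current symbol can be averaged freely. Duda's divergence is thus the right quantity, provided that it is evaluated at the threshold. The whole proof consists of three short pieces:

\begin{center}
\begin{tabular}{l|l}
step & tool\\ \hline
output length from thresholds & one identity, summed over the message\\
divergence from inaccuracy & Taylor's formula for the logarithm\\
inaccuracy of the table & the list of points is sorted
\end{tabular}
\end{center}

The last piece replaces the counting argument of \cite[Section 4.2]{duda} by one two-sided inequality. The divergence and its quadratic estimate come from \cite{duda}, and summing logarithmic increments is standard in the analysis of ANS \cite{kos,yi1}. Moving thresholds backward through monotone maps is the idea of Siegmund duality \cite{sieg}. The inequality in the last piece is the familiar description of Webster (Sainte-Lagu\"e) apportionment by a common divisor \cite{by}. No result of these works is used without proof.

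\section{Basic concepts}\label{basic}

We recall the coder of \cite{duda}. The source emits independent symbols from a finite alphabet $\mathcal A$, with probabilities $p_s>0$ and entropy $H=\sum_sp_s\lg(1/p_s)$. Fix an integer base $b\ge2$ and positive integers $l_s$, and put
$$l=\sum_sl_s,\qquad I=\{l,\dots,bl-1\},\qquad I_s=\{l_s,\dots,bl_s-1\}.$$
A \emph{symbol distribution}, or table, labels each state of $I$ with a symbol, using $s$ exactly $(b-1)l_s$ times. Number the states labeled $s$ in increasing order by the elements of $I_s$, and let $C(s,y)$ be the one with number $y$. For $x\in I$ and every $s\in\mathcal A$ define
$$x_s=l_s+\#\{\text{states of $I$ below $x$ labeled $s$}\}.$$
Then $l_s\le x_s\le bl_s$ and $\sum_sx_s=x$. The states labeled $s$ below $z$ have numbers $l_s,\dots,z_s-1$, so
\begin{equation}\label{threshold}
C(s,y)<z\iff y<z_s\qquad(y\in I_s,\ z\in I).
\end{equation}

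To \emph{encode} $s$ from a state $x\in I$, take the unique integer $k\ge0$ with $l_s\le x/b^k<bl_s$, output the $k$ lowest base $b$ digits of $x$, and move to
$$x'=C\left(s,\lfloor x/b^k\rfloor\right).$$
Let $K$ be the total number of digits output for a message $s_1\dots s_N$, indexed in the order of encoding. The \emph{redundancy}, in bits per symbol, is
$$\Delta H=\limsup_{N\to\infty}\frac{\E[K]\lg b}{N}-H.$$
Storing the final state takes a bounded number of bits and does not affect it. The initial state may be fixed, or random and independent of the message. If it is drawn from a stationary distribution of the encoder, the quotient does not depend on $N$, and we recover the definition used in \cite{duda}.

Finally, the divergence at $x\in I$ is
$$d(x)=\sum_sp_s\lg\frac{x}{x_s}-H=\sum_sp_s\lg\frac{xp_s}{x_s}.$$

\section{Stream version - moving a threshold backward}

In this section the table is arbitrary, and $l_s$ need not equal $lp_s$.

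\subsection{A single step}

\begin{lemma}\label{step}
Suppose that encoding $s$ from $x$ outputs $k$ digits and leads to $x'$. Then for every $z\in I$,
$$k+\left\lfloor\log_b\frac{x'}{z}\right\rfloor=\left\lfloor\log_b\frac{x}{z_s}\right\rfloor.$$
\end{lemma}

\begin{proof}
Both ratios $x'/z$ and $(x/b^k)/z_s$ lie in $[1/b,b)$. For each of them, $\lfloor\log_b(\cdot)\rfloor$ is therefore $-1$ if the ratio is below $1$, and $0$ otherwise. By \eqref{threshold}, and because $z_s$ is an integer,
$$x'<z\iff\lfloor x/b^k\rfloor<z_s\iff x/b^k<z_s.$$
So the two floors are equal. Now add $k$ to both.
\end{proof}

\subsection{The whole message and a bound for $\Delta H$}

\begin{theorem}\label{general}
For an i.i.d.\ source, any table, any initial state and any $N$,
$$\E[K]\lg b\le N\Big(H+\max_{z\in I}d(z)\Big)+\lg b.$$
In particular $\Delta H\le\max_{z\in I}d(z)$.
\end{theorem}

\begin{proof}
Let step $i$ encode $s_i$, output $k_i$ digits, and lead from $x^{(i-1)}$ to $x^{(i)}$. Define thresholds from the end of the message:
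\begin{equation}\label{back}
z^{(N)}=l,\qquad z^{(i-1)}=b^{j_i}z^{(i)}_{s_i},
\end{equation}
where $j_i$ is the unique integer that places $z^{(i-1)}$ in $I$. With $z=z^{(i)}$, Lemma \ref{step} reads
$$k_i+\left\lfloor\log_b\frac{x^{(i)}}{z^{(i)}}\right\rfloor=j_i+\left\lfloor\log_b\frac{x^{(i-1)}}{z^{(i-1)}}\right\rfloor.$$
Sum over $i$. The intermediate floors cancel, and the last one is $\lfloor\log_b(x^{(N)}/l)\rfloor=0$. Substituting $j_i=\log_b(z^{(i-1)}/z^{(i)}_{s_i})$ gives the exact length
\begin{equation}\label{exact}
K=\left\lfloor\log_b\frac{x^{(0)}}{z^{(0)}}+\sum_{i=1}^Nj_i\right\rfloor
=\left\lfloor\log_b\frac{x^{(0)}}{l}+\sum_{i=1}^N\log_b\frac{z^{(i)}}{z^{(i)}_{s_i}}\right\rfloor.
\end{equation}
The threshold $z^{(i)}$ is a function of $s_{i+1},\dots,s_N$, so it is independent of $s_i$. Hence
\begin{equation}\label{average}
\E\left[\lg\frac{z^{(i)}}{z^{(i)}_{s_i}}\right]=H+\E\big[d(z^{(i)})\big].
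\end{equation}
To finish, drop the floor in \eqref{exact}, use $x^{(0)}<bl$, multiply by $\lg b$ and take expectations.
\end{proof}

\subsection{From inaccuracy to divergence}

It remains to bound $d(x)$. We may compare the counts $x_s$ with any multiple of the probabilities, not only with $xp_s$.

\begin{lemma}\label{taylor}
For every $x\in I$ and every real $t>0$,
$$d(x)\le\frac1{\ln4}\sum_sp_s\left(\frac{x_s-tp_s}{\min(x_s,tp_s)}\right)^2.$$
\end{lemma}

\begin{proof}
Put $u_s=x_s/(tp_s)$, so that $\sum_sp_su_s=x/t$. Since $\ln(x/t)\le x/t-1$,
$$d(x)\ln2=\ln\frac xt-\sum_sp_s\ln u_s\le\sum_sp_s(u_s-1-\ln u_s).$$
By Taylor's formula, $u-1-\ln u=(u-1)^2/(2\xi^2)$ for some $\xi$ between $u$ and $1$. Now use $\xi\ge\min(u,1)$.
\end{proof}

\section{Tabled version (tANS)}

\subsection{The precise initialization}

Assume now that $l_s=lp_s$ for all $s$. Attach to each symbol $s$ the points
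$$\frac{y+1/2}{p_s},\qquad y=l_s,\ l_s+1,\ \dots$$
Sort all the points in nondecreasing order, breaking ties arbitrarily. Assign them in this order to the states $l,l+1,\dots,bl-1$, and label each state with the symbol of its point.

This is the algorithm of \cite[Section 4.1]{duda}, with every point shifted by $l_s/p_s=l$, which does not change the order. The points below $bl$ are exactly those with $y\in I_s$. There are $(b-1)l$ of them, so these are the points used, and $s$ appears $(b-1)l_s$ times as required.

\subsection{Inaccuracy and the final bound}

\begin{theorem}\label{tans}
Let the source be i.i.d., let all $l_s=lp_s$ be positive integers, and let the table be built by precise initialization. For any base $b\ge2$, any tie breaking and any initial state,
$$\Delta H\le\frac1{4l^2\ln4}\sum_s\frac1{p_s}\quad\text{bits per symbol}.$$
In particular, \eqref{original} holds.
\end{theorem}

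\begin{proof}
Fix $x\in I$, and let $t>l$ be the point assigned to it. For every symbol $s$,
$$\frac{x_s-1/2}{p_s}\le t\le\frac{x_s+1/2}{p_s}.$$
Indeed, the right side is the first point of $s$ not assigned to a state below $x$. The left side is the last point of $s$ that was so assigned. If there is none, then $x_s=l_s$ and the left side is below $l$.

Thus $|x_s-tp_s|\le1/2$. Also $\min(x_s,tp_s)\ge lp_s$, so Lemma \ref{taylor} gives
$$d(x)\le\frac1{\ln4}\sum_sp_s\left(\frac1{2lp_s}\right)^2=\frac1{4l^2\ln4}\sum_s\frac1{p_s}.$$
Apply Theorem \ref{general}.
\end{proof}

This completes the proof of the main bound. The next two subsections illustrate the method and apply it to other tables.

\subsection{Example}

Take the four state automaton of \cite[Fig.~3]{duda}: $b=2$, $l=4$, $(p_0,p_1)=(3/4,1/4)$, and labels $0,1,0,0$.

\begin{center}
\begin{tabular}{c|c|c|c|c}
$z$ & 4 & 5 & 6 & 7\\ \hline
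$(z_0,z_1)$ & $(3,1)$ & $(4,1)$ & $(4,2)$ & $(5,2)$\\
preceding threshold for $s=0$ & 6 & 4 & 4 & 5\\
preceding threshold for $s=1$ & 4 & 4 & 4 & 4\\ \hline
stationary law of the threshold & $4/7$ & $0$ & $3/7$ & $0$\\
stationary law of the state & $9/28$ & $1/4$ & $27/112$ & $3/16$
\end{tabular}
\end{center}

By \eqref{exact} and \eqref{average}, the rate is $H+\frac47d(4)+\frac37d(6)=\frac{23}{28}$. We can check this directly. Symbol $1$ always outputs two bits, and symbol $0$ outputs one bit from states $6$ and $7$ and none otherwise. This gives $\frac12+\frac34\left(\frac{27}{112}+\frac3{16}\right)=\frac{23}{28}$.

So $\Delta H\approx0.0102$. The average of $d$ over the stationary law of the \emph{state} is only about $0.0092$. Averaging the divergence over encoder states therefore does not give an upper bound in general.

\subsection{Other symbol distributions (uABS, rANS)}

Suppose that a table as in Section \ref{basic} satisfies $|x_s-xp_s|\le1$ for all $x\in I$ and all $s$, and that all $lp_s>1$. The numbers $lp_s$ need not be integers. Theorem \ref{general} and Lemma \ref{taylor} with $t=x$ give
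$$\Delta H\le\frac1{\ln4}\sum_s\frac{p_s}{(lp_s-1)^2}=\frac1{l^2\ln4}\sum_s\frac1{p_s}+O(l^{-3}),$$
where the probabilities are fixed in the $O$ term. The binary coder uABS has $x_1=\lceil xp_1\rceil$ and $x_0=x-x_1$. It is such a table whenever its stream condition $b\lceil lp_1\rceil=\lceil blp_1\rceil$ holds, and likewise with floors. This proves the uABS bound of \cite[Section 3.6]{duda}. The same bound covers the stream version of the tables of \cite{sdb}.

In the range variant rANS, assume that $l_s=lp_s$ and that the labels have a period $m$ dividing $l$, with $mp_s$ copies of $s$ in each period. Then $x_s$ and $xp_s$ both lie between $\lfloor x/m\rfloor mp_s\ge lp_s$ and $(\lfloor x/m\rfloor+1)mp_s$. Taking $t=x$ again gives
$$\Delta H\le\frac{m^2}{l^2\ln4}.$$
A side remark in \cite{duda} multiplies the uABS bound by $m$ for this variant. The inaccuracy $m/x$ found there enters the calculation squared, and we claim only the bound with $m^2$.

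\section{Conclusions}

The output length of a stream ANS coder is given exactly by \eqref{exact}, in terms of thresholds computed backward from the end of the message. For an i.i.d.\ source each threshold is independent of the symbol it prices. This yields the inverse square bound for precise initialization when all $lp_s$ are integers. Compared with the original derivation:
\begin{itemize}
\item the passage from divergence to rate is proved, with no assumption of ergodicity and no estimate of state probabilities;
\item the inaccuracy estimate is a single inequality, and the factor involving $\min_sp_s$ disappears;
\item the bound holds without a remainder for every admissible $l$, and for finite messages at an extra cost of one digit and the final state.
\end{itemize}
We have not shown that the constant in \eqref{main} is optimal. Formula \eqref{exact} holds for every message, but \eqref{average} uses independence, so correlated sources would need a further argument.

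\end{document}
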